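# Online and Consistent Correlation Clustering: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In online correlation clustering with recourse, the nodes of a complete signed graph arrive one by one. An algorithm must maintain a clustering with few disagreements while relabelling each node few times. Cohen-Addad, Lattanzi, Maggiori and Parotsidis obtained a large constant competitive ratio with $O(\log n)$ changes per node. We reduce the ratio to $1+\epsilon$ with $O(\epsilon^{-1}\log n)$ changes per node in the worst case. The algorithm is a polynomial-time reduction to the offline problem, so any offline $\alpha$-approximation gives ratio $(1+\epsilon)\alpha$.

More generally, for $0\le r\le n^{0.99}$ changes per node, we show that the best deterministic ratio is
$$1+\Theta\big(n^{1/(r+1)}-1\big).$$
One polynomial-time algorithm attains ratio $O(n^{1/(r+1)})$ for all monotone symmetric norms of the disagreement vector at once. This is optimal for each such norm.

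## 1. Introduction

Correlation clustering (Bansal et al., 2004) asks for a partition of objects whose pairs are marked as similar or dissimilar. The partition should contradict as few marks as possible. The problem is APX-hard (Charikar et al., 2005). The approximation factor has been lowered to $2.06$ (Chawla et al., 2015), to $1.485+\epsilon$ (Cao et al., 2024a), and recently to just below $4/3$ (Azizeddin & Kipouridis, 2026).

If nodes arrive online and assignments are final, the best competitive ratio is $\Theta(n)$ (Mathieu et al., 2010). Cohen-Addad et al. (2022) showed that $O(\log n)$ reassignments per node bring the ratio down to a constant, and that a constant ratio requires $\Omega(\log n)$ of them. Their constant is large and unspecified. To our knowledge, this is still the best guarantee with logarithmic recourse per node.

Later work treats neighbouring models. Balkanski et al. (2025) add fairness constraints, again with a constant ratio. Cao et al. (2026) preserve the offline factor up to $1+\epsilon$ under edge updates, with update time as the resource. Azgor et al. (2026) match their offline factor for consensus clustering with $O(\epsilon^{-3}\log n)$ changes per node. Their weights satisfy the triangle inequality, under which a constant ratio needs no recourse at all (Davies et al., 2026b).

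Norms of the per-node disagreements have also been studied. All $\ell_p$-norms, and indeed all monotone symmetric norms, admit a simultaneous constant approximation offline (Davies et al., 2024; Cao et al., 2024b). Online, Davies et al. (2026a) obtain ratio $O(\log^4 n)$ for all $\ell_p$-norms when a random sample of the input is given in advance.

**Our contributions.** We keep the model of Cohen-Addad et al. (2022), with adversarial arrivals and worst-case recourse per node, and strengthen their theorem in three ways.

First, we show that logarithmic recourse suffices to match the offline problem. Any offline $\alpha$-approximation yields ratio $(1+\epsilon)\alpha$ with recourse $O(\epsilon^{-1}\log n)$. Moreover, a node of positive degree less than $d$ moves only $O(\epsilon^{-1}\log(2d/\epsilon))$ times, whatever $n$ is. An exact solver gives ratio $1+\epsilon$, and the best known polynomial-time solver gives ratio $4/3+\epsilon$.

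Second, we handle every smaller budget and every norm. With $r$ changes per node, we obtain ratio $O(n^{1/(r+1)})$ for all monotone symmetric norms simultaneously. Thus one change per node gives $O(\sqrt n)$, and $\log_2 n$ changes give a constant even for the min-max objective.

Third, we prove matching lower bounds. The bound $\epsilon^{-1}\log n$ is optimal even for randomized algorithms. For deterministic algorithms, the ratio $n^{1/(r+1)}$ is optimal up to an absolute constant, for each norm separately.

Several ingredients come from earlier work. Following an offline solution lazily, and renaming a cluster when it has grown by a fixed factor, are ideas of Cohen-Addad et al. (2022). Our lower bounds build on their clique gadgets and those of Mathieu et al. (2010). Our local search uses a special case of the cluster insertion of Cohen-Addad et al. (2024). That good clusterings preserve isolated near-cliques is familiar from Bansal et al. (2004) and Cohen-Addad et al. (2023). Rebuilding after the cost has drifted is standard; see Cao et al. (2026). The main new step is to show that the *total* drift under lazy updates is $O(\mathrm{OPT})$, however the offline solutions vary.

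## 2. Problem Definition

We represent a complete signed graph by its graph of positive edges. At most $n$ nodes $v_1,v_2,\dots$ arrive, each with its edges to earlier nodes. Let $G_t$ be the graph on $V_t=\{v_1,\dots,v_t\}$. Let $N_t(v)$ be the neighbourhood of $v$ in $G_t$, *including $v$*. Put $d_t(v)=|N_t(v)|$, and let $d(v)$ be its final value.

At time $t$ the algorithm outputs a labelling $f_t$ of $V_t$, and nodes with equal labels form a cluster. The *recourse* of $v$ is the number of times $t$ after its arrival with $f_t(v)\ne f_{t-1}(v)$.

For a clustering $\mathcal P$ of $V_t$, write $\mathcal P(v)$ for the cluster of $v$. Its *disagreement vector* and its *cost* are
$$y_{\mathcal P}(v)=|N_t(v)\triangle \mathcal P(v)|,\qquad \mathrm{cost}(\mathcal P)=\tfrac12\sum_v y_{\mathcal P}(v).$$
We pad $y_{\mathcal P}$ with zeros to a vector in $\mathbb R^n$, and use the same notation for labellings. The minimum cost $\mathrm{OPT}_t$ is nondecreasing in $t$. An algorithm is *$c$-competitive* if $\mathrm{cost}(f_t)\le c\,\mathrm{OPT}_t$ at all times.

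A norm is *monotone symmetric* if it is invariant under permutations of coordinates and $0\le x\le x'$ implies $\|x\|\le\|x'\|$. An algorithm is $c$-competitive *for this norm* if $\|y_{f_t}\|\le c\|y_{\mathcal K}\|$ for every $t$ and every clustering $\mathcal K$ of $V_t$.

Let $\rho(n,r)$ be the best competitive ratio, for the cost, of a deterministic algorithm in which every node has recourse at most $r$. Running time is not restricted in this definition. All hidden constants are absolute.

## 3. Algorithm

The algorithm has an integer parameter $b\ge2$ and calls an offline algorithm $\mathcal A$. This section describes it and outlines the analysis. Complete proofs are in the appendices.

**Stable clusterings.** We first improve the output of $\mathcal A$ by local search.

**Definition 1.** A clustering of $G_t$ is *stable* if neither of the following operations lowers its cost:

1. moving one node to another cluster or to a new singleton;
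2. for some node $v$, taking the nodes of $S_t(v)=\{u\in N_t(v):d_t(u)\le2d_t(v)\}$ out of their clusters and making them one new cluster.

Any clustering becomes stable after at most $t^2$ improving operations. Let $\mathcal P_t$ be a stable clustering obtained in this way from $\mathcal A(G_t)$.

**Evolving clusters.** Every cluster of $\mathcal P_t$ receives an id. The *history* $M_t(g)$ of an id $g$ is the set of nodes that belonged to a cluster with id $g$ at some time up to $t$.

Let $C\in\mathcal P_t$. If $C=\{v_t\}$, it receives a never-used id. Otherwise its *parent* is a cluster of $\mathcal P_{t-1}$ with the largest intersection with $C$. If the parent has id $g$ and $C$ contains more than half of $M_{t-1}(g)$, then $C$ inherits $g$. If not, it receives a never-used id.

**Definition 2.** Let $g_t(v)$ be the id of $\mathcal P_t(v)$. The *mass*, *level* and *height* of $v$ are
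$$m_t(v)=|M_t(g_t(v))|,\qquad \ell_t(v)=\lfloor\log_b m_t(v)\rfloor,\qquad h_t(v)=\max_{s\le t}\ell_s(v).$$
The *target label* of $v$ is the pair $\lambda_t(v)=(g_t(v),\ell_t(v))$.

**The algorithm.** A node copies its target label when its level sets a new record. An optional refresh phase, with parameter $\epsilon\in(0,1]$, makes further copies when the cost is too high.

> **Algorithm 1.** On the arrival of $v_t$:
>
> 1. *Offline phase.* Compute $\mathcal P_t$, the target labels, and $U_t=\max_{s\le t}\mathrm{cost}(\mathcal P_s)$.
> 2. *Promotion phase.* A node $v$ is *promoted* if $v=v_t$ or $h_t(v)>h_{t-1}(v)$. Set $f_t^-(v)=\lambda_t(v)$ for promoted nodes and $f_t^-(v)=f_{t-1}(v)$ for the others. Set $f_t=f_t^-$.
> 3. *Refresh phase (optional).* If $\mathrm{cost}(f_t^-)>(1+\epsilon)U_t$, perform a *refresh*:
>    - Call $v$ *stale* if $f_t^-(v)\ne\lambda_t(v)$.
>    - Give each stale node that has no ticket the next unused ticket $a(v)\in\{1,2,\dots\}$. Let $\nu_t$ be the number of tickets issued so far.
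>    - Set $f_t(v)=\lambda_t(v)$ for each stale $v$ with $d_t(v)>\dfrac{\epsilon U_t}{40\sqrt{a(v)\nu_t}}$.

Apart from the calls to $\mathcal A$, the algorithm is deterministic and takes polynomial time.

**Theorem 3.1.** *Run Algorithm 1 without the refresh phase and with any $\mathcal A$, for example the one returning singletons. It is $O(b)$-competitive for all monotone symmetric norms simultaneously, and each node $v$ has recourse at most $\lfloor\log_b\min\{n,4d(v)\}\rfloor$. In particular, for any integer $r\ge0$, the choice $b=\lfloor n^{1/(r+1)}\rfloor+1$ gives recourse at most $r$ and ratio $O(n^{1/(r+1)})$.*

**Theorem 3.2.** *Run Algorithm 1 with $b=2$, the refresh phase, and any $\mathcal A$. At every time $t$,*
$$\mathrm{cost}(f_t)\le(1+\epsilon)\max_{s\le t}\mathrm{cost}(\mathcal A(G_s)).$$
*Each node $v$ has recourse $O(\epsilon^{-1}\log\min\{n,2d(v)/\epsilon\})$. The algorithm is also $O(1)$-competitive for all monotone symmetric norms.*

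If $\mathcal A$ is an $\alpha$-approximation, the ratio is therefore $(1+\epsilon)\alpha$. For example, Azizeddin & Kipouridis (2026, Theorem 1.3) achieve expected cost at most $(4/3-10^{-63})\mathrm{OPT}$ in expected polynomial time. Let $\mathcal A$ take the best of $O(\epsilon^{-1}\log(2t/\zeta))$ runs at time $t$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ the ratio is at most $(1+\epsilon)^2(4/3-10^{-63})$ at all times. The recourse bound holds for every outcome.

### 3.1. Bounding the competitive ratio

Fix a reference clustering. Each of its clusters $K$ has a last moment at which its arrived part is far from an isolated clique. Once $K$ has grown by a further constant factor, the cluster of $\mathcal P_t$ that tracks it never changes id (Appendix C).

This lets us give each node a budget $z(v)$, where $\|z\|$ is within a constant factor of the reference objective. A node with $b^{h_t(v)}>5z(v)$ carries the correct label. Every other node lies in clusters of size $O(bz(v))$, both in the output and in the reference (Appendix D). The ratio $O(b)$ follows. The ratio $1+\epsilon$ follows because the nodes that skip a refresh have small total degree (Appendix E).

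### 3.2. Bounding the recourse

A node is promoted at most once per level, so the difficulty lies in counting refreshes. We show that all promotion phases up to time $T$ together raise the cost by $O(\mathrm{OPT}_T)$. Each refresh requires an increase of $\epsilon U_t/2$, so there are $O(1/\epsilon)$ refreshes while $U_t$ doubles. The tickets confine the refreshes that move $v$ to $O(\log(2d(v)/\epsilon))$ doublings (Appendix F).

## 4. Lower Bound

We give one construction for ratios near $1$ and one for large ratios. In both, $r\ge 0$ is an integer. The *status* of two nodes is whether they are together or apart. It can change only if one of them changes label.

**Lemma 4.1.** *Let $c>1$. Suppose that, on every instance with at most $n$ nodes, a randomized algorithm satisfies $\mathbb E[\mathrm{cost}(f_t)]\le c\,\mathrm{OPT}_t$ for all $t$ and gives every node expected recourse at most $r$. Then $n<(8r+4)\,c^{16r+4}$.*

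*Proof.* The graph consists of two cliques $A,B$ with no edges between them, and a node $u$ adjacent to all other nodes. Fix $w\in A$. Separating $u$ from $w$ costs at least $|A|$. Keeping them together costs at least $|B|$, since every node of $B$ is adjacent to exactly one of them. Putting $u$ with the larger clique shows that the optimum is $\min\{|A|,|B|\}$.

Let $q=4c-3\le c^4$, $R=4r+1$, $s_0=1$ and $s_{i+1}=\lfloor qs_i\rfloor+1$. Phase $0$ reveals $u$ and $A=\{w\}$. These must be together with probability one, as the optimum is zero. Phase $i=1,\dots,R$ grows $B$ to size $s_i$ if $i$ is odd, and grows $A$ to size $s_i$ if $i$ is even.

Call the status of $u,w$ *right* if they are together after an even phase or apart after an odd phase. If it is wrong with probability $p$ after phase $i\ge1$, then $(1-p)s_{i-1}+ps_i\le cs_{i-1}$. Hence $p\le(c-1)/(q-1)=1/4$. The status therefore changes in each phase with probability at least $1/2$, and $u$ or $w$ has expected recourse at least $R/4>r$.

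So the instance has more than $n$ nodes. Its size is $1+s_{R-1}+s_R\le2s_R\le2(R+1)q^R$. ∎

**Lemma 4.2.** *Fix any monotone symmetric norm. A deterministic algorithm with recourse at most $r$ that is $c$-competitive for this norm has $c>n^{1/(r+1)}/264$.*

*Proof.* Let $R=r+1$, $q=\lfloor32c\rfloor+1$, $p_i=4^{R-i}$ and $s_i=(4q)^i$. The instance below has
$$2p_1+\sum_{i=1}^Rp_is_i\le2(4q)^R\le(264c)^R$$
nodes. Suppose for contradiction that $(264c)^R\le n$. Let $\phi(k)$ be the norm of a $0/1$ vector with $k$ ones.

Reveal a set $W_1$ of $2p_1$ isolated nodes. Phase $i=1,\dots,R$ starts with a set $W_i\subseteq W_1$ of $2p_i$ nodes, each of which has changed label at least $i-1$ times. Split $W_i$ into pairs and record their statuses. For each pair reveal a new clique of $s_i$ nodes. Join it completely to both nodes if they were apart, and to just one if they were together.

A pair that ends the phase with its recorded status has at least $s_i$ disagreements with its clique. If more than $p_i/2$ pairs do so, the algorithm's objective is at least $\frac12s_i\,\phi(\lceil p_i/2\rceil)$.

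For comparison, put each clique of phase $i$ with the nodes joined to it. Make each older clique a cluster, and leave the remaining nodes as singletons. This clustering has cost at most
$$p_i+2\sum_{1\le j<i}p_js_j\le4\cdot4^Rq^{i-1}=16p_is_{i-1},$$
and no node has more than $2s_{i-1}$ disagreements. Divided by $2s_{i-1}$, its disagreement vector lies in $[0,1]^n$ and has sum at most $16p_i$. It is thus a convex combination of $0/1$ vectors with at most $16p_i$ ones. So the optimal objective is at most
$$2s_{i-1}\phi(16p_i)\le64s_{i-1}\phi(\lceil p_i/2\rceil).$$
The ratio would be at least $s_i/(128s_{i-1})=q/32>c$.

Hence at least $\lceil p_i/2\rceil$ pairs change status, and each contains a node that changed label in this phase. For $i<R$, take $p_i/2=2p_{i+1}$ such nodes as $W_{i+1}$. For $i=R$, we obtain a node with recourse at least $r+1$, a contradiction. ∎

**Theorem 4.3.** *For all sufficiently large $n$ and all $0\le r\le n^{0.99}$, we have $\rho(n,r)=1+\Theta(n^{1/(r+1)}-1)$.*

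*Proof.* Put $x=(\ln n)/(r+1)$. We must show that $\rho-1=\Theta(e^x-1)$.

If $x$ is below a small constant, Theorem 3.2 with an exact solver and $\epsilon=\Theta(x)$ gives recourse at most $r$ and $\rho-1=O(x)$. Otherwise Theorem 3.1 gives $\rho=O(e^x)=O(e^x-1)$.

If $e^x\ge528$, Lemma 4.2 for the $\ell_1$-norm gives $\rho-1\ge e^x/528$. Otherwise Lemma 4.1 gives
$$\rho-1\ge\ln\rho\ge\frac{\ln(n/(8r+4))}{16r+4}=\Omega(x)=\Omega(e^x-1).\qquad∎$$

## Conclusions and Future Work

We determined, up to constant factors, how the loss against the offline optimum depends on the number of changes allowed per node. Our constants are large and unoptimized, and we have not evaluated the algorithm experimentally. Two questions remain. Can randomization improve the ratio $n^{1/(r+1)}$ for small $r$? Is ratio $1+\epsilon$ possible with logarithmic recourse for $\ell_p$-norms with $p>1$?

## A. Preliminaries

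Throughout the appendices, $\delta=1/250$ and $\|\cdot\|$ is any monotone symmetric norm.

We use two classical facts (Marshall et al., 2011, Chapter 2). A nonnegative square matrix $Q$ with all row and column sums at most $1$ is entrywise at most some doubly stochastic matrix. Every doubly stochastic matrix is a convex combination of permutation matrices. Together they give $\|Qx\|\le\|x\|$ for $x\ge0$.

**Lemma A.1.** *Let $H$ be a graph and $\beta\ge0$ a vector on its nodes. Suppose every edge has an endpoint $x$, its owner, such that both endpoints have degree at most $\beta(x)$. Then $\|\deg_H\|\le2\|\beta\|$.*

*Proof.* Set $Q_{vx}=1/\beta(x)$ if $xv$ is an edge owned by $x$, and $Q_{vx}=0$ otherwise. The hypothesis makes every row and column sum at most $1$. A node $v$ owns at most $\beta(v)$ edges, and exactly $(Q\beta)(v)$ of its edges are owned by others. So $\deg_H\le\beta+Q\beta$. ∎

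## B. Properties of stable clusterings

Let $\mathcal P$ be a stable clustering of $G_t$.

**Lemma B.1.** *Every node $v$ satisfies $|N_t(v)\cap\mathcal P(v)|>|\mathcal P(v)|/2$.*

*Proof.* Making $v$ a singleton changes the cost by $|N_t(v)\cap\mathcal P(v)|-1-|\mathcal P(v)\setminus N_t(v)|$, which must be nonnegative. ∎

**Lemma B.2.** *Let $L\subseteq K\subseteq V_t$ and $k=|K|\ge1$. Suppose $|K\setminus L|\le\delta k$ and $|N_t(u)\triangle K|\le\delta k$ for all $u\in L$. Then some $C\in\mathcal P$ satisfies $L\subseteq C$ and $|C\triangle K|\le k/10$.*

*Proof.* Pick $v\in L$ and let $S=S_t(v)$. All $u\in L$ have $d_t(u)\in[(1-\delta)k,(1+\delta)k]$, so $L\cap N_t(v)\subseteq S\subseteq N_t(v)$. Hence
$$|S\triangle K|\le2\delta k,\qquad|S\setminus L|\le2\delta k,\qquad|S\cap L|\ge(1-2\delta)k.$$
Suppose $S$ is made a cluster. Each node of $S\cap L$ then has at most $3\delta k$ disagreements, and each node of $S\setminus L$ has at most $3d_t(v)\le4k$. So at most $11\delta k^2$ disagreeing pairs meet $S$. Pairs that avoid $S$ are unaffected. By stability, at most $11\delta k^2$ disagreeing pairs of $\mathcal P$ meet $S$.

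By averaging, some $u\in S\cap L$ has $y_{\mathcal P}(u)\le22\delta k/(1-2\delta)\le24\delta k$. Its cluster $C$ satisfies $|C\triangle K|\le25\delta k=k/10$.

A node of $L\setminus C$ would have at least $(0.9-\delta)k$ disagreements, and at most $(0.1+\delta)k$ after moving to $C$. By stability, there is no such node. ∎

The labels of Algorithm 1 have the following properties.

**Property 1.** *Distinct clusters of $\mathcal P_t$ have distinct ids, so $\lambda_t$ induces $\mathcal P_t$.* Two disjoint sets cannot both contain more than half of $M_{t-1}(g)$.

**Property 2.** *$|\mathcal P_t(v)|\le m_t(v)<2|\mathcal P_t(v)|<4d_t(v)$.* If $C$ inherits $g$, then $|M_{t-1}(g)\setminus C|<|C|$. If $C$ has a new id, its history is $C$. The last inequality follows from Lemma B.1.

**Property 3.** *Fewer than $b^{\ell+1}$ nodes ever hold a given label $(g,\ell)$. In particular, the cluster of $v$ under $f_t^-$ or $f_t$ has fewer than $b^{h_t(v)+1}$ nodes.* A node's label is always one of its present or past target labels. So all holders of $(g,\ell)$ lie in $M_s(g)$, where $s$ is the last time at which $(g,\ell)$ is a target label.

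## C. Dynamic analysis of the sequence $\mathcal P_1,\mathcal P_2,\dots$

Fix a time $T$ and any *reference clustering* $\mathcal K$ of $V_T$. Let $y$ be its disagreement vector in $G_T$. In this appendix and the next, all times are at most $T$.

For $K\in\mathcal K$, let $K_t=K\cap V_t$. For $1\le j\le|K|$, let $K^j$ consist of the first $j$ nodes of $K$ to arrive, and let
$$L^j=\{u\in K^j:y(u)\le\delta j\}.$$
The sets $L^j$ increase with $j$. Let $\tau=\tau(K)$ be the largest $j$ with $|K^j\setminus L^j|>\delta j$, or $0$ if there is none. Say that $K$ is *mature* at time $t$ if $|K_t|>10\tau$. The *budget* of $v\in K$ is
$$z(v)=y(v)/\delta+10\tau\cdot\mathbf 1[v\text{ is among the first }10\tau\text{ nodes of }K].$$

**Lemma C.1.** $\|z\|=O(\|y\|)$.

*Proof.* If $\tau(K)>0$, at least $\lceil\delta\tau\rceil$ nodes of $K$ have $y(u)>\delta\tau$. Split the first $\min\{10\tau,|K|\}$ nodes of $K$ into $10/\delta$ groups of size at most $\lceil\delta\tau\rceil$. Each group injects into those nodes.

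Doing this for all $K$ writes the second term of $z$ as a sum of $10/\delta$ vectors. Each is entrywise at most a permutation of $(10/\delta)y$. Thus $\|z\|\le(1/\delta+100/\delta^2)\|y\|$. ∎

Whenever $|K_t|=j>\tau$, Lemma B.2 applies to $L^j\subseteq K_t$, because $|N_t(u)\triangle K_t|\le y(u)$. It gives a cluster $C_t^K\in\mathcal P_t$ with $L^j\subseteq C_t^K$ and $|C_t^K\triangle K_t|\le|K_t|/10$. Let $M_t^K$ be the history of its id at time $t$. By Property 2,
$$0.9|K_t|\le|M_t^K|<2.2|K_t|.\tag{1}$$
By Lemma B.1, every $u\in C_t^K\setminus K$ satisfies
$$|N_t(u)\cap K_t|>\tfrac12|C_t^K|-|C_t^K\setminus K_t|=\tfrac12\big(|K_t|-|C_t^K\triangle K_t|\big)\ge0.45|K_t|.\tag{2}$$

**Lemma C.2.** *At all times when $K$ is mature, $C_t^K$ has the same id, denoted $g_K$. Distinct reference clusters that become mature have distinct ids $g_K$.*

*Proof.* Assume that $K$ becomes mature, and let $t_0$ be the time at which $|K_t|$ reaches $\tau+1$.

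*Parents.* Let $t>t_0$ and $k=|K_{t-1}|$. Both $C_{t-1}^K$ and $C_t^K$ contain $L^k$. The number of other nodes in $C_t^K\cap V_{t-1}$ is at most $\delta k+(k+1)/10<|L^k|$. So $C_{t-1}^K$ is the parent of $C_t^K$. Whether or not the id is inherited, $M_t^K\subseteq M_{t-1}^K\cup C_t^K$. Therefore, for all $t\ge t_0$,
$$M_t^K\subseteq M_{t_0}^K\cup\bigcup_{s=t_0}^tC_s^K.\tag{3}$$

*The initial history.* If $\tau\ge1$, then (1) gives $|M_{t_0}^K|<2.2(\tau+1)\le5\tau$. If $\tau=0$, then $C_{t_0}^K=K_{t_0}=\{v_{t_0}\}$. This cluster receives a new id, so $M_{t_0}^K=K_{t_0}$. In both cases $|M_{t_0}^K\setminus K|\le5\tau$.

*Later outsiders.* Fix $t\ge t_0$ and now put $k=|K_t|$. Let $u\in C_s^K\setminus K$ with $t_0\le s\le t$. Choose $j$ of the form $\lfloor k/2^i\rfloor$ with $j/2<|K_s|\le j$. Then $j>\tau$. By (2), $u$ has more than $0.225j$ neighbours in $K^j$, and hence more than $0.2j$ in $L^j$.

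At most $\delta j^2$ edges join $L^j$ to nodes outside $K$. So each value of $j$ accounts for at most $5\delta j$ nodes $u$. In total there are at most $10\delta k=0.04k$ such nodes.

*Inheritance.* If $K$ is mature at time $t<T$, then (3) gives
$$|M_t^K|\le1.04k+5\tau<1.54k<2|L^k|.$$
Since $L^k\subseteq M_t^K\cap C_{t+1}^K$, the cluster $C_{t+1}^K$ inherits the id of $C_t^K$.

Finally, more than half of $C_T^K$ lies in $K$. So these clusters are distinct for distinct $K$, and by Property 1 so are their ids. ∎

## D. Anchored and loose nodes

Call $v\in V_t$ *anchored* at time $t$ if $b^{h_t(v)}>5z(v)$, and *loose* otherwise. An anchored node stays anchored. The next lemma holds with or without the refresh phase.

**Lemma D.1.** *Let $K\in\mathcal K$ and $v\in K_t$.*

*(a) If $v$ is anchored at time $t$, then $K$ is mature, $v\in C_t^K$, and $f_t^-(v)=f_t(v)=\lambda_t(v)=(g_K,h_t(v))$.*

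*(b) If $v$ is loose at time $t$, then its cluster under $f_t^-$ or $f_t$ has at most $5bz(v)$ nodes, and $|K_t|\le6bz(v)$.*

*Proof.* At any time $s$ with $v\in V_s$, one of two cases holds.

(i) $|K_s|\le z(v)$. Then Property 2 gives $m_s(v)<4d_s(v)\le4(|K_s|+y(v))\le5z(v)$.

(ii) $|K_s|>z(v)$. Then $K$ is mature, because either $z(v)\ge10\tau$ or $v$ arrived after the first $10\tau$ nodes of $K$. Also $y(v)\le\delta z(v)<\delta|K_s|$. So $v\in C_s^K$ and $g_s(v)=g_K$. Once this case holds, it holds at all later times.

For (a), let $s$ be the first time with $\ell_s(v)=h_t(v)$. Then $v$ is promoted at $s$, and $m_s(v)>5z(v)$. So case (ii) holds throughout $[s,t]$. On this interval the id of $v$ is $g_K$, so its level cannot decrease. Its level cannot exceed $h_t(v)$ either. The target label is therefore $(g_K,h_t(v))$ throughout. The node copies it at time $s$, and later copies up to time $t$ change nothing.

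For (b), the first claim is Property 3. The second is immediate in case (i). In case (ii), (1) gives $0.9|K_t|\le m_t(v)<b^{h_t(v)+1}\le5bz(v)$. ∎

For a labelling $f$ of $V_t$, let $H(f)$ be the graph of pairs in $V_t$ whose status under $f$ differs from their status under $\mathcal K$. Lemmas C.2 and D.1 give the following.

**Corollary D.2.** *In both $H(f_t^-)$ and $H(f_t)$, every edge has an endpoint that is loose at time $t$, and every loose node $x$ has degree at most $11bz(x)$.*

## E. Bounding the competitive ratio

**Lemma E.1.** *With or without the refresh phase, $\|y_{f_T}\|=O(b)\,\|y_{\mathcal K}\|$ for every $T$ and every clustering $\mathcal K$ of $V_T$.*

*Proof.* Let $H=H(f_T)$. We check the hypothesis of Lemma A.1 for $\beta=30bz$. An edge with two loose endpoints is given to an endpoint of larger budget, and Corollary D.2 bounds both degrees.

Every other edge joins a loose node $x$ to an anchored node $v$, and is given to $x$. Let $K$ be the reference cluster of $v$. The output cluster of $v$ lies in $M_T^K$, so (1) gives
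$$\deg_H(v)\le m_T(v)+|K|\le2.2\,m_T(v).$$
Since $xv\in H$, the two nodes share either a label or a reference cluster.

- If they share a label, then $m_T(v)<b^{\ell_T(v)+1}\le b^{h_T(x)+1}\le5bz(x)$.
- If $x\in K$, then $m_T(v)<2.2|K|\le13.2\,bz(x)$ by Lemma D.1(b).

In both cases $\deg_H(v)\le30bz(x)$, as required.

Entrywise, $y_{f_T}\le y+\deg_H$. Lemmas A.1 and C.1 now give $\|y_{f_T}\|\le\|y\|+60b\|z\|=O(b)\|y\|$. ∎

**Lemma E.2.** *With $b=2$ and the refresh phase, $\mathrm{cost}(f_t)\le(1+\epsilon)U_t$ for all $t$. If a refresh occurs at time $t$, then $\mathrm{cost}(f_t)\le(1+\epsilon/2)U_t$.*

*Proof.* If there is no refresh at $t$, the bound holds by the test in the algorithm. After a refresh, $f_t$ differs from $\lambda_t$ only at the stale nodes that did not move. By Properties 2 and 3, each such node $v$ is in at most $2^{h_t(v)+1}+2d_t(v)\le10d_t(v)$ pairs whose status differs between $f_t$ and $\mathcal P_t$. Tickets are distinct, so
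$$\mathrm{cost}(f_t)-\mathrm{cost}(\mathcal P_t)\le\frac{\epsilon U_t}{4\sqrt{\nu_t}}\sum_{a=1}^{\nu_t}\frac1{\sqrt a}\le\frac{\epsilon U_t}2.\qquad∎$$

## F. Bounding the worst-case recourse

*Proof of Theorem 3.1.* The ratio is Lemma E.1. Each promotion of $v$ after its arrival raises its height. By Property 2, the height is an integer between $0$ and $\log_b\min\{n,4d(v)\}$. ∎

From now on $b=2$ and the refresh phase is used. Define the *drift* at time $t$ by $D_t=\mathrm{cost}(f_t^-)-\mathrm{cost}(f_{t-1})$, where $\mathrm{cost}(f_0)=0$.

**Lemma F.1.** *For every $T$, $\sum_{t\le T}\max\{D_t,0\}=O(\mathrm{OPT}_T)$.*

*Proof.* Take an optimal clustering of $G_T$ as the reference $\mathcal K$. By Lemma C.1, $Z=\sum_vz(v)=O(\mathrm{OPT}_T)$.

A *flip at time $t$* is a pair in $H(f_t^-)\triangle H(f_{t-1})$. A pair that contributes positively to $D_t$ is either a flip, or a disagreement of $\mathcal K$ that contains $v_t$. Pairs of the second kind total at most $\mathrm{OPT}_T$. It remains to count the flips over all times.

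Every flip has a promoted endpoint. Call a promotion of $v$ at time $t$ *early* if $v$ was loose at $t-1$, or if $v=v_t$ is loose at $t$. Call it *late* otherwise.

*Type 1: an endpoint $v$ has an early promotion.* The arrival of a loose node $v$ accounts for at most $22z(v)$ flips, by Corollary D.2.

At any later early promotion of $v$, the other endpoint of a flip is $v_t$, or lies in the old or new cluster of $v$. By Property 3 there are at most $4\cdot2^{h_t(v)}$ such flips. If $v$ is still loose at $t$, then $2^{h_t(v)}\le5z(v)$. If it has just become anchored, then (1) and Lemma D.1 give, for its reference cluster $K$,
$$2^{h_t(v)}\le m_t(v)<2.2|K_t|\le4.4|K_{t-1}|\le53z(v).$$
Heights strictly increase at promotions, so these terms form a geometric sum of size $O(z(v))$. There are $O(Z)$ flips of type 1.

Consider any other flip $\{u,v\}$ at time $t$, where $v\in K$ has a late promotion. The pair lies in $H(f_{t-1})$ or $H(f_t^-)$. At the corresponding time $v$ is anchored, so $u$ is loose. A promotion of $u$ at time $t$ would then be early. Hence $u$ is not promoted: it is loose at both $t-1$ and $t$, and $f_t^-(u)=f_{t-1}(u)$.

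By Lemma D.1(a), the late promotion takes $v$ into the label $(g_K,h_t(v))$. Unless $v=v_t$, it takes $v$ out of $(g_K,h_{t-1}(v))$. Since heights strictly increase, Property 3 shows that
$$\text{at most }2^{\ell+1}\text{ late promotions enter }(g_K,\ell),\text{ and at most }2^{\ell+1}\text{ leave it.}\tag{4}$$

*Type 2: $u\in K$.* As $u$ is loose, $|K_t|\le12z(u)$. By (1), $v$ enters a label $(g_K,\ell)$ with $2^\ell\le27z(u)$. Summing (4) over these levels gives at most $108z(u)$ flips for each $u$. There are $O(Z)$ flips of type 2.

*Type 3: $u\notin K$.* Then $u$ holds the label that $v$ enters or leaves. For every pair $(u,K)$ that occurs in this way, let
$$\mu(u,K)=\max\{m_s(u):s\le T,\ g_s(u)=g_K\},$$
and let $s$ attain the maximum. Any label $(g_K,\ell)$ held by $u$ has $2^\ell\le\mu(u,K)$. By (4), the pair $(u,K)$ accounts for at most $8\mu(u,K)$ flips. We bound the sum of the values $\mu(u,K)$ in two cases.

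Suppose $K$ is mature at $s$. Then $u\in C_s^K\setminus K$, and by (1) and (2) it has at least $\mu(u,K)/5$ neighbours in $K$. These edges are disagreements of $\mathcal K$, and each is counted for at most two pairs $(u,K)$. This case contributes at most $10\,\mathrm{OPT}_T$.

Otherwise, let $t_1>s$ be the first time at which $K$ is mature. Then $u\in M_{t_1}^K$ and $\mu(u,K)\le|M_{t_1}^K|$. If $\tau=0$, the proof of Lemma C.2 gives $M_{t_1}^K\subseteq K$, which contradicts $u\notin K$. So $\tau\ge1$, and $|M_{t_1}^K|<2.2(10\tau+1)\le25\tau$. The contribution of $K$ is thus at most $625\tau^2$. Since $|K|>10\tau$, we have $\sum_{w\in K}z(w)\ge100\tau^2$. This case contributes at most $7Z$.

The total number of flips is $O(Z+\mathrm{OPT}_T)=O(\mathrm{OPT}_T)$. ∎

**Lemma F.2.** *For every $x>0$, there are $O(1/\epsilon)$ refreshes at times $t$ with $U_t\in[x,2x]$.*

*Proof.* Let $t$ be such a time. Let $s$ be the time of the previous refresh, or $0$ if there is none, with $U_0=0$. By the refresh test and Lemma E.2,
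$$\sum_{s<t'\le t}D_{t'}=\mathrm{cost}(f_t^-)-\mathrm{cost}(f_s)>(1+\epsilon)U_t-(1+\epsilon/2)U_s\ge\epsilon x/2.$$
The intervals $(s,t]$ are disjoint. If $T$ is the last such time, then $\mathrm{OPT}_T\le U_T\le2x$. By Lemma F.1, the sums above total $O(x)$. ∎

*Proof of Theorem 3.2.* The guarantees on the cost and on norms are Lemmas E.2 and E.1, since $\mathrm{cost}(\mathcal P_s)\le\mathrm{cost}(\mathcal A(G_s))$. As in Theorem 3.1, promotions change the label of $v$ at most $\log_2\min\{n,4d(v)\}$ times. It remains to count the refreshes that move $v$.

Consider a refresh at time $T$, and take an optimal clustering of $G_T$ as the reference. A node $u$ with a ticket was stale at some time up to $T$. By Lemma D.1(a) it was loose then, so $z(u)\ge1/5$. Lemma C.1 therefore gives
$$\nu_T\le5\sum_uz(u)\le\kappa\,\mathrm{OPT}_T\le\kappa U_T$$
for an absolute constant $\kappa$.

If this refresh moves $v$, then $a(v)\le\nu_T$ and $\epsilon U_T<40d(v)\sqrt{a(v)\nu_T}$. Consequently,
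$$\frac{a(v)}{\kappa}\le U_T<\frac{1600\,\kappa\,a(v)\,d(v)^2}{\epsilon^2}.$$
The ticket $a(v)$ never changes, so this range is covered by $O(\log(2d(v)/\epsilon))$ intervals of the form $[x,2x]$. Also $U_T$ is an integer in $[1,n^2]$, a range covered by $O(\log n)$ such intervals. By Lemma F.2, each interval contains $O(1/\epsilon)$ refreshes. ∎
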